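# The Price of Egoistic Feedback in Learning Socially Optimal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that shows $M$ results to a mixed population must learn from users who click only for their own benefit. Raman and Joachims bounded the social regret in this setting. They assume that swapping up to $C$ clicked documents into the result set raises a user's utility by a factor $1+\delta$, plus a fraction $\alpha$ of the gap to her optimum. For a user type of frequency $p$, they need $\delta\ge\frac CM\cdot\frac{1-p}{p}$.

We determine, for every $\delta\ge0$, the best fraction of the social optimum that an algorithm can guarantee. We assume that swaps evict uniformly random slots and that utilities satisfy a curvature condition met by max, sum and square-root aggregation. The answer is exact as $M\to\infty$ with $C$, $p=1/N$, $\alpha M$ and $\delta M$ fixed. For $\delta=0$ and $\alpha\ge C/M$, it is $1-(1-p)^{\alpha M/C}$. The earlier condition on $\delta$ is the exact threshold for algorithms that always fill all $M$ slots. For general algorithms it is exact if and only if $p\alpha\le C/M$. Beyond this point, occasionally leaving slots empty lowers the threshold exponentially in $p\alpha M/C$.

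**Keywords:** Coactive Learning, Lower Bounds, Social Utility, Submodular Functions.

## 1 Introduction

A search engine or an online store usually serves several groups of users with one list of results. Each visitor points to the items she wants, and nobody has a reason to point to a good compromise. How much collective satisfaction is lost because the feedback is egoistic?

Raman and Joachims [1] formalized this problem and proposed the Social Perceptron for Sets (SoPer-S). Their regret bound requires each user's feedback to multiply her own utility by $1+\delta$, where

$$\delta\ \ge\ \delta_0:=\frac CM\cdot\frac{1-p}{p}.$$

This makes her gain large enough to pay for the damage her swaps do to everyone else. The bound says nothing below $\delta_0$, and it contains a term for greedy inference that never vanishes. It leaves open whether these limitations belong to the algorithm or to the problem.

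We prove lower bounds for all learning algorithms. They hold for a single query and any number of rounds, even though one result set is ideal for all users at once. The feedback condition is violated only by an expected amount exponentially small in $M$. For $\delta=0$ and $C/M\le\alpha<1$, we also give a bound in which it is never violated.

We then match the lower bounds for large $M$, under uniformly random eviction and a mild curvature condition. Two regimes emerge.

- If $\alpha-\delta\le C/M$, SoPer-S attains the optimal ratio once greedy inference is replaced by local search.
- If $\alpha-\delta>C/M$ and $\delta<\delta_0$, every algorithm that always shows $M$ results has a suboptimal ratio. A new algorithm attains the optimum. It maintains a good set of every size and occasionally presents one of the smaller sets.

Only the second regime uses the curvature condition. For arbitrary monotone submodular utilities, our bounds still agree up to a factor $1-p$. We treat the set-based utilities of [1] and do not consider position-discounted rankings.

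## 2 Related Work

Coactive learning was introduced by Shivaswamy and Joachims [2], who proved matching bounds of order $1/\sqrt T$ for a single utility function. Raman et al. [3] extended it to submodular utilities, and Goetschalckx et al. [4] to locally optimal solvers. We take the clipped perceptron from [1, 3] and the use of local search from [4]. To our knowledge, no lower bound was known for the social model of [1].

Distortion measures the welfare lost when only ordinal preferences are available [5]. Gölz et al. [6] determine it for pairwise comparisons from Bradley–Terry users, and Brodkey et al. [7] extend their guarantee to overlapping groups. Micha and Varsamis [8] study which voting rules can be computed from improvement feedback. These works do not cover swap feedback on sets with submodular utilities.

Hiding a good set or a balanced partition is a standard device in lower bounds for submodular maximization [9, 10]. Pedramfar and Aggarwal [11] show that value queries to independent sets of a matroid permit a better ratio than value queries to bases. Our gap between full and partial result sets is similar in spirit. However, our learner observes no values, and our lower bounds survive unlimited interaction.

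Exploring with partial solutions goes back at least to Streeter and Golovin [12], and Niazadeh et al. [13] combine it with Blackwell approachability. Keeping one set per size, and improving these sets by additions and deletions, is the floating search of Pudil et al. [14]. Our contribution on the algorithmic side is a certificate that also extracts information from evictions, and an analysis showing that it meets the lower bound.

## 3 Learning Problem and Model

We begin with an informal example. Two user types are equally likely (Fig. 1). A user who finds a fraction $z$ of the $M$ slots relevant has utility $1-(1-z)^2$.

| User type | Relevant documents | Clicked documents |
|---|---|---|
| 1 | $A\cup H$ | from $A$ |
| 2 | $B\cup H$ | from $B$ |

**Fig. 1.** Both types like the $M$ documents in $H$, but their clicks do not reveal $H$.

Swapping a clicked document into a random slot raises $z$ by $1/M$ with probability $1-z$. On average, this closes about a fraction $2/M$ of the gap to the user's optimum. The set $H$ gives everyone utility 1, yet it can be hidden among any number of other documents. Without it, the best choice is half $A$ and half $B$, with utility $3/4$. We will see that $3/4$ is exactly what feedback of this quality can guarantee for large $M$.

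### 3.1 Learning Problem

There are $N\ge2$ user types, with probabilities $p_i\ge p$. Round $t=0,\dots,T-1$ proceeds as follows.

1. A context with at least $M$ documents arrives. It may depend on the past.
2. The learner presents a *slate* $y_t$, a set of at most $M$ documents placed in $M$ slots.
3. A user of independently drawn type clicks a set $D$ of at most $C<M$ documents outside $y_t$.
4. A uniformly random set of $|D|$ slots is emptied and refilled with $D$. The result is the feedback slate $\bar y_t$.

The learner sees $D$ and $\bar y_t$ but not the type. A *full-slate learner* always presents $M$ documents.

Step 4 is the SetFeedback rule of [1] for users who do not also click inside the slate. (Such clicks would protect documents from eviction.) Our lower bounds therefore apply to that rule as written. Our upper bounds need the uniform eviction of Step 4.

Let $U_i$ be the utility of type $i$, let $U_i^*$ be its maximum over slates, and let $U=\sum_ip_iU_i$ be the social utility. We omit the context from the notation.

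**Definition 1** (after [1]). Fix $\alpha\in(0,1]$ and $\delta\ge0$. The *slack* $\xi_{t,i}$ is the least nonnegative number with

$$\mathbf E[U_i(\bar y_t)]\ \ge\ (1+\delta)U_i(y_t)+\alpha\big(U_i^*-U_i(y_t)\big)-\xi_{t,i}.\tag{1}$$

The expectation is conditional on the past, the context, $y_t$, and the user having type $i$.

We write $\mathrm{Util}_T$, $\mathrm{Opt}_T$ and $\mathrm{Slack}_T$ for the expected time averages of $U(y_t)$, $\max_yU(y)$ and $\sum_ip_i\xi_{t,i}$. If $\delta>0$ and $U_i^*>0$, slack is unavoidable at the ideal slate of type $i$. A lower bound must therefore control the slack on the slates that the learner actually presents.

Put $\Gamma=C/M$ and $\eta=p\alpha$. For equally likely types and $\delta\ge\delta_0$, Theorem 2 of [1] gives

$$\mathrm{Util}_T\ \ge\ \mathrm{Opt}_T-\frac{\mathrm{Slack}_T}{\alpha}-\frac{R\|\mathbf w_*\|}{e\,\eta}-O\!\left(\frac{R\|\mathbf w_*\|}{\eta\sqrt T}\right),\tag{2}$$

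with $R$ and $\mathbf w_*$ as defined next.

### 3.2 Utility Model

As in [1], $U_i(y)=\mathbf v_i^\top\phi(y)$ with $\mathbf v_i\ge0$. Hence $U=\mathbf w_*^\top\phi$ for $\mathbf w_*=\sum_ip_i\mathbf v_i$. The feature map $\phi$ is known to the learner and satisfies $\|\phi(y)\|\le R$ on slates. Each of its coordinates is monotone, submodular and zero at $\emptyset$.

For such a function $f$, write $f(d\mid S)=f(S+d)-f(S)$ and

$$\operatorname{curv}_f(S)=\sum_{r\ne r'\in S}\big[f(r'\mid S-r-r')-f(r'\mid S-r')\big].$$

The sum is over ordered pairs. Its terms are nonnegative and symmetric in $r,r'$.

**Definition 2.** The function $f$ is *$\kappa$-regular* if $\operatorname{curv}_f(S)\le\kappa f(S)$ for every slate $S$.

Regularity is preserved by nonnegative linear combinations. By the next lemma, the max, sum and square-root aggregations used in [1] are all 7-regular.

**Lemma 1.** *Let the documents have weights $z_r\ge0$.*

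*(a) The function $f(S)=\max_{r\in S}z_r$ is 2-regular.*

*(b) Let $\psi$ be concave and nondecreasing with $\psi(0)=0$. Suppose that $\psi'$ is locally Lipschitz on $(0,\infty)$ and that $z^2|\psi''(z)|\le K\psi(z)$ almost everywhere. Then $f(S)=\psi(\sum_{r\in S}z_r)$ is $(4K+6)$-regular.*

*Proof.* (a) Only the two heaviest documents can form a nonzero term, and each term is at most $f(S)$.

(b) Let $z>0$ be the total weight of $S$. If $z_r,z_{r'}\le z/4$, their term is

$$\int_0^{z_r}\!\!\int_0^{z_{r'}}|\psi''(z-u-u')|\,du'\,du\ \le\ \frac{4K\psi(z)}{z^2}z_rz_{r'}.$$

These terms sum to at most $4Kf(S)$. At most three documents have weight above $z/4$. For each such $r$, the sum over $r'$ is at most $\sum_{r'}f(r'\mid S-r-r')\le f(S)$. Counting both orders adds at most $6f(S)$. ∎

We also need some facts about random eviction. Order the $M$ slots uniformly at random, and let $E_j$ be the contents of the first $j$ slots.

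**Lemma 2.** *For a slate $S$, let $b_j=\mathbf Ef(S\setminus E_j)$ and $\ell_j=b_j-b_{j+1}$. Then*

$$(1-j/M)f(S)\ \le\ b_j\ \le\ f(S)-j\ell_0 .\tag{3}$$

*If $f$ is $\kappa$-regular, then $\ell_C\le\ell_0+C\kappa f(S)/(M-C)^2$.*

*Proof.* Slots $j+1$ and $j+2$ are exchangeable, so

$$\ell_{j+1}-\ell_j=\frac{\mathbf E\operatorname{curv}_f(S\setminus E_j)}{(M-j)(M-j-1)}\ \ge 0 .$$

Thus $b_j$ is concave in $j$, with $b_0=f(S)$ and $b_M=0$. This gives (3). Summing the identity over $j<C$ gives the second claim. ∎

### 3.3 Two Ratios

Our results are stated in terms of

$$a=\frac\alpha\Gamma,\qquad s=\frac{\alpha-\delta}{\Gamma},\qquad \rho_{\rm full}=\frac{\alpha}{\alpha+(\delta_0-\delta)_+},$$

and

$$\rho_*=\begin{cases}\rho_{\rm full}&\text{if } s\le1,\\[2pt] \min\Big\{1,\ \dfrac as\big(1-(1-p)^s\big)\Big\}&\text{if } s\ge1.\end{cases}$$

The two cases agree at $s=1$. If $\delta\le\delta_0$, then $\rho_{\rm full}=pa/(1-p+ps)$.

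## 4 Lower Bounds

In this section all types have probability $p=1/N$, and there is a single context. Learners may be randomized and computationally unbounded.

### 4.1 A Hidden Compromise

Arrange $n=LNC$ documents on $L>M$ *shelves*, each holding $N$ *bundles* of $C$ documents. An instance is a pair $(\pi,H)$:

- On each shelf, $\pi$ assigns the bundles bijectively to the types. A type *owns* the documents in its bundles.
- $H$ is a set of $M$ documents.

For type $i$, a document in $H$ has weight $h\ge1/M$. Any other document has weight $1/M$ if $i$ owns it, and weight 0 otherwise. Let $z_i(y)$ be the total weight of $y$, and set

$$U_i(y)=\psi(z_i(y)).$$

The profile $\psi:[0,\infty)\to[0,1]$ will be concave and nondecreasing, with $\psi(0)=0$ and $\psi(Mh)=1$. Thus $H$ gives every type its maximum utility, and $\mathrm{Opt}_T=1$.

A user clicks her own bundle on the first shelf disjoint from the presented slate.

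The feature map has one coordinate $\psi(z_i(y))$ for every triple $(\pi,H,i)$, and each $\mathbf v_i$ is a coordinate vector. All instances therefore share the same $\phi$, $R$ and $\|\mathbf w_*\|$. The dimension and $R$ are large, but they do not depend on $T$.

**Lemma 3.** *If $(\pi,H)$ is uniformly random, then each $y_t$ is independent of $(\pi,H)$, and $\Pr[y_t\cap H\ne\emptyset]\le M^2/n$. Every slate disjoint from $H$ has $U(y)\le\psi(p)$.*

*Proof.* In every instance, the clicked bundle is uniform on a shelf determined by $y_t$. The law of the interaction is thus the same for all instances. This proves independence, and a union bound gives the probability estimate. If $y\cap H=\emptyset$, then $\sum_iz_i(y)\le1$, and the last claim follows from Jensen's inequality. ∎

### 4.2 Users Who Never Violate the Condition

The first bound holds for every $M$. It applies even if users are not anonymous.

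**Theorem 1.** *Let $\delta=0$, $\Gamma\le\alpha<1$ and $\varepsilon>0$. There is a finite family of instances with $\mathrm{Opt}_T=1$ in which the slack is zero on every slate and each user's clicks maximize her own $\mathbf E[U_i(\bar y)]$. For every $T$ and every learner, even one that observes user types, some instance has*

$$\mathrm{Util}_T\ \le\ 1-\Big(1-\frac{p}{1-\alpha}\Big)_+^{\alpha M/C}+\varepsilon .$$

*Proof.* Take $h=1/M$ and $\psi(z)=1-(1-z/(1-\alpha))_+^a$, which is concave since $a\ge1$.

Fix a slate and a type, and let $z=z_i(y)$. Let $J$ count the evicted slots that do not hold a document of positive weight. Feedback changes $z$ to $z+J/M$, where $0\le J\le C$ and $\mathbf EJ=C(1-z)$. Coupling the evictions shows that no other set of clicks does better.

Put $u=1-\alpha-z$. If $u\le0$, the utility is 1 before and after feedback. Otherwise, feedback closes the fraction

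$$G(J)=1-\Big(1-\frac{J}{Mu}\Big)_+^a$$

of the gap $1-\psi(z)$. The function $G$ is concave with $G(0)=0$. Using $(1-x)_+^a\le1/(1+ax)$ for $x\ge 0$, we get

$$\mathbf EG(J)\ \ge\ (1-z)\,G(C)\ \ge\ (u+\alpha)\Big(1-\frac1{1+\alpha/u}\Big)=\alpha .$$

So (1) holds with no slack.

Neither types nor clicks depend on $H$. For uniformly random $H$, the bound $\Pr[y_t\cap H\ne\emptyset]\le M^2/n$ therefore holds even when types are observed. By Lemma 3, some instance has $\mathrm{Util}_T\le\psi(p)+M^2/n$. Take $L$ large. ∎

### 4.3 General Feedback Quality

For other values of $\alpha$ and $\delta$, the profile satisfies (1) only on part of its range. Anonymity prevents the learner from steering outside that part.

**Theorem 2.** *Fix $N$, $C$, $a>0$, $s\le a$ and $\varepsilon>0$, and let $\alpha=a\Gamma$ and $\delta=(a-s)\Gamma$. Suppose $\rho_*<1$. There are constants $\kappa,c>0$ such that, for all large $M$, some finite family of instances with $\kappa$-regular features has the following property. For every learner and every $T$, one of the instances satisfies*

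$$\mathrm{Opt}_T=1,\qquad \mathrm{Slack}_T\le e^{-cM},\qquad \mathrm{Util}_T\le\rho_*+\varepsilon .$$

*For full-slate learners, the same statement holds with $\rho_{\rm full}$ in place of $\rho_*$ throughout.*

The family does not depend on $T$, so the loss cannot be absorbed by a term that vanishes with time. Nor can it be charged to the slack, unless the slack has a coefficient exponential in $M$.

*Proof.* Let $\rho<1$ be the ratio in question. We first choose a base profile $g$ with $g(p)=\rho$.

- For arbitrary learners and $s\ge1$, let $g(z)=\frac as(1-(1-z)^s)$. Then $(1-z)g'+sg=a$ on $[0,1)$.
- In the remaining cases, let $g(z)=az/(1-p+ps)$. The denominator exceeds $pa$ because $\rho_{\rm full}<1$. Now $(1-z)g'+sg=a(1-z+sz)/(1-p+ps)$. This equals $a$ at $z=p$, and it is at least $a$ on $[0,p]$ if $s\le1$.

Choose $\omega>1$ with $\omega\rho<\min\{1,\rho+\varepsilon\}$. Let $I=[0,p+\zeta]$ for arbitrary learners and $I=[p-\zeta,p+\zeta]$ for full-slate learners. For small enough $\zeta\in(0,p)$, we have $p+2\zeta<1$, $\omega g(p+2\zeta)<1$, and

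$$\omega\big[(1-z)g'(z)+sg(z)\big]>a\qquad\text{for all }z\in I.\tag{4}$$

Set $\psi=\omega g$ on $[0,p+2\zeta]$. Continue it by the concave parabola that has the same value and slope and has maximum 1. Keep it equal to 1 beyond the vertex. Choose $h\ge1$ with $\psi(h)=1$.

This profile does not depend on $M$. Its derivative is Lipschitz and vanishes beyond $h$, and $\psi(z)\ge z/h$ on $[0,h]$. Lemma 1(b) therefore gives regularity with a constant $\kappa$.

Call a slate *good* if it is disjoint from $H$ and $z_i(y)\in I$ for every $i$. On a good slate, feedback from type $i$ raises $z=z_i(y)$ by at least $J/M$, with $J$ as in Theorem 1. By concavity, her expected gain is at least $\Gamma(1-z)\psi'(z+\Gamma)$. Since (4) is strict on a compact interval, for large $M$ this gain is at least

$$\Gamma\big(a-s\psi(z)\big)=\delta\psi(z)+\alpha\big(1-\psi(z)\big).$$

Good slates thus have no slack, and by Lemma 3 their social utility is at most $\omega\rho$. For large $M$, any slate has slack at most $1+\delta\le2$.

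Now draw $(\pi,H)$ uniformly and fix a slate $y$. The number of its documents owned by type $i$ has mean $p|y|$ and is a sum of independent contributions from the shelves. A shelf containing $k$ documents of $y$ contributes between 0 and $\min\{C,k\}$. The squared ranges sum to at most $CM$. Hoeffding's inequality and Lemma 3 give

$$\Pr[y_t\text{ is not good}]\ \le\ \frac{M^2}{n}+2Ne^{-2\zeta^2M/C}=:\nu .$$

Take $L=2^M$, so that $\nu$ is exponentially small in $M$. In some instance, the expected fraction of rounds with a slate that is not good is at most $\nu$. That instance has $\mathrm{Slack}_T\le2\nu$ and $\mathrm{Util}_T\le\omega\rho+\nu$. ∎

### 4.4 Coverage Utilities

Nearly the same bound holds for max aggregation, the default choice in [1].

**Theorem 3.** *Let $\delta=0$, and let $j>a$ be an integer. The conclusion of Theorem 2 for arbitrary learners holds with max-aggregated features and with $1-(1-p)^j$ in place of $\rho_*$.*

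*Proof.* Take $M+C$ topics and $L=2^M$ shelves. Label each shelf by a set of $C$ topics, using every possible label. Each bundle contains one document for each topic in its shelf's label. A user clicks her bundle on the first shelf whose label avoids all topics of the slate.

Say that a document *covers* a set $A$ of $j$ topics for type $i$ if it lies in $H$, or if $i$ owns it and its topic is in $A$. Let $U_i(y)$ be the fraction of sets $A$ covered by $y$. This is linear in max-aggregated features indexed by $(\pi,H,i,A)$, and $\mathrm{Opt}_T=1$. The interaction is again independent of $(\pi,H)$.

Fix a small $\zeta>0$. Call $y$ good if it avoids $H$ and no type owns more than $(p+\zeta)M$ of its documents. As before, $y_t$ is good with probability at least $1-\nu$.

Suppose the documents that $i$ owns in a good slate have $k$ distinct topics. Then $U_i(y)=Q(k)$, where

$$Q(k)=1-\binom{M+C-k}{j}\Big/\binom{M+C}{j},\qquad Q(k+1)-Q(k)=\frac{j\,(1-Q(k))}{M+C-k}.$$

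Uniformly in $k\le(p+\zeta)M$, each of the next $C$ increments of $Q$ is $(1+o(1))\,j(1-Q(k))/(M-k)$.

Fix one owned document for each of the $k$ topics. Feedback raises $k$ by at least the number of evicted slots that hold none of these documents. That number has mean $\Gamma(M-k)$. The expected gain is therefore at least $(1-o(1))\,j\Gamma(1-Q(k))$, which is at least $\alpha(1-Q(k))$ for large $M$.

Good slates thus have no slack, and their utility is at most $1-(1-p-\zeta)^j+o(1)$. Averaging over instances finishes the proof as before. ∎

## 5 Matching Learning Algorithms

We return to arbitrary contexts and probabilities $p_i\ge p$. Both algorithms start from $\mathbf w_0=\mathbf 0$ and use the clipped update $\mathbf w_{t+1}=\max(\mathbf w_t+\mathbf Z_t,\mathbf 0)$. The following is the usual perceptron argument.

**Lemma 4.** *If $\mathbf w_t^\top\mathbf Z_t\le0$ for all $t$, then $\sum_t\mathbf w_*^\top\mathbf Z_t\le\|\mathbf w_*\|\big(\sum_t\|\mathbf Z_t\|^2\big)^{1/2}$.*

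*Proof.* Clipping does not increase the norm, so $\|\mathbf w_T\|^2\le\sum_t\|\mathbf Z_t\|^2$. It does not decrease any coordinate, so $\mathbf w_T\ge\sum_t\mathbf Z_t$. Now use $\mathbf w_*\ge0$ and the Cauchy–Schwarz inequality. ∎

### 5.1 Social Perceptron with Local Search

The first algorithm is a small modification of SoPer-S. In round $t$, let $f=\mathbf w_t^\top\phi$. Start from a full slate containing the best single document under $f$. Exchange up to $C$ documents at a time, for as long as some exchange multiplies $f$ by more than $1+1/T$. Present the resulting slate $y_t$, and set

$$\mathbf Z_t=\phi(\bar y_t)-(1+1/T)\,\phi(y_t).$$

The starting slate is within a factor $M$ of optimal, so there are $O(T\log M)$ exchanges. For fixed $C$, the running time is polynomial.

**Theorem 4.** *For all monotone submodular features, this full-slate learner satisfies*

$$\mathrm{Util}_T\ \ge\ \rho_{\rm full}\left(\mathrm{Opt}_T-\frac{\mathrm{Slack}_T}{\alpha}-\frac{4R\|\mathbf w_*\|}{\eta\sqrt T}\right).$$

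For $\delta\ge\delta_0$, this is (2) without the greedy term. Removing that term matters, since it is at least $\mathrm{Opt}_T$ whenever $\eta\le1/e$.

*Proof.* Lowering $\delta$ cannot increase the slack, so assume $\delta\le\delta_0$. Local optimality gives $\mathbf w_t^\top\mathbf Z_t\le0$. Since features are nonnegative, $\|\mathbf Z_t\|^2\le5R^2$. By Lemma 4,

$$\sum_t\big(U(\bar y_t)-U(y_t)\big)\ \le\ (\sqrt{5T}+1)R\|\mathbf w_*\|\ \le\ 4R\|\mathbf w_*\|\sqrt T .$$

Fix a type $i$. By (3), the quantity $U_i(\bar y_t)-(1-\Gamma)U_i(y_t)$ has nonnegative expectation whichever type gives the feedback. Its expectation is therefore at least $p$ times its expectation given type $i$. Applying (1), and writing $U_i$ for $U_i(y_t)$, we obtain

$$\begin{aligned}\mathbf E[U_i(\bar y_t)]-U_i&\ge p\big(\alpha U_i^*-(\alpha-\delta-\Gamma)U_i-\xi_{t,i}\big)-\Gamma U_i\\&=\eta\big(U_i^*-\xi_{t,i}/\alpha-U_i/\rho_{\rm full}\big).\end{aligned}$$

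Average with weights $p_i$, use $\sum_ip_iU_i^*\ge\max_yU(y)$, and sum over $t$. ∎

### 5.2 The Ladder Perceptron

Now let $s\ge1$, and put

$$\Lambda=\frac{s}{1-(1-p)^s}\ \ge 1.$$

If $a>\Lambda$, lower $\delta$ until $a=\Lambda$. This is possible because $a<\Lambda$ at $\delta=0$. It preserves $s\ge1$ and $\rho_*=1$, and it does not increase the slack. We may therefore assume $\rho_*=a/\Lambda$.

The algorithm turns the clicks on a *probe* slate $P$, with $|P|<M$, into an upper estimate of the users' optimal utility. For $d\notin P$, define the gain and loss vectors

$$\mathbf g_d=\mathbf E\big[\phi((P\setminus E_C)+d)-\phi(P\setminus E_C)\big],\qquad \mathbf l=\phi(P)-\mathbf E\phi(P\setminus E_1).$$

Under the current estimate $f=\mathbf w_t^\top\phi$, let $\gamma=\max_{d\notin P}\mathbf w_t^\top\mathbf g_d$ and $\ell=\mathbf w_t^\top\mathbf l$. Choose $\theta\in[0,1]$ with $\theta\ell=\min\{\ell,\gamma\}$, and define

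$$\operatorname{cost}(P)=sf(P)+M\big(\gamma/p-\min\{\ell,\gamma\}\big).$$

Given clicks $D$, the *certificate* is

$$\boldsymbol\Psi=\frac1a\Big(s\,\phi(P)+\frac{\mathbf Y}{p\Gamma}-M\theta\,\mathbf l\Big),\qquad\text{where }\ \mathbf Y=\sum_{d\in D}\mathbf g_d+(C-|D|)\,\theta\,\mathbf l .$$

Algorithm 1 searches for a probe of low cost among a *ladder* of sets, one of each size.

---

**Algorithm 1.** Ladder Perceptron with parameters $\varepsilon,\mu$, round $t$

1. Let $f=\mathbf w_t^\top\phi$ and $\bar f(S)=\mathbf Ef(S\setminus E_C)$.
2. Choose nested sets $S_0\subset\dots\subset S_M$ with $|S_k|=k$, where $S_1$ is the best singleton under $f$.
3. While adding or deleting one document in some $S_k$ gives a slate $S'$ with $\bar f(S')>\bar f(S_{|S'|})+\bar f(S_M)/M^2$, replace $S_{|S'|}$ by $S'$.
4. Let $P$ have the least cost among $S_0,\dots,S_{M-1}$.
5. With probability $1-\varepsilon$, present $S_M$ and set $\mathbf Z_t=\mathbf 0$.
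6. Otherwise, present $P$, observe $D$, and set $\mathbf Z_t=\mu\rho_*\boldsymbol\Psi-\phi(S_M)$.

---

Let $f_1$ be the value of the best singleton. Each replacement raises $\sum_k\bar f(S_k)$ by more than $(1-\Gamma)f_1/M^2$, and this sum never exceeds $M^2f_1$. There are thus at most $M^4/(1-\Gamma)$ replacements. All expectations are averages of at most $M^C$ terms, so the algorithm runs in polynomial time for fixed $C$.

**Theorem 5.** *Let $s\ge1$ and $\varepsilon\in(0,1)$. Take $\mu=1-4(1+\kappa)\Gamma$ for $\kappa$-regular features, or $\mu=(1-p)(1-2\Gamma)$ for arbitrary monotone submodular features. If $\mu>0$, then the Ladder Perceptron, given $p$, $\alpha$ and $\delta$, satisfies*

$$\mathrm{Util}_T\ \ge\ (1-\varepsilon)\,\mu\,\rho_*\,\mathrm{Opt}_T-\frac{\mathrm{Slack}_T}{\alpha\varepsilon}-\frac{4CR\|\mathbf w_*\|}{\eta\sqrt{\varepsilon T}} .$$

For regular features, the coefficient of the first term tends to $\rho_*$ as $\varepsilon$ and $\Gamma$ tend to zero. The other two terms have the same form as in (2), with extra factors for $C$ and for the rarity of probes. Neither depends explicitly on the number of features or documents.

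The proof uses two lemmas. The first shows that the certificate is small under the current estimate and large under the true utilities.

**Lemma 5.** *For every $D$, we have $\mathbf w_t^\top\boldsymbol\Psi\le\operatorname{cost}(P)/a$ and $\|\boldsymbol\Psi\|\le(2+C/\eta)R$. If $\xi_i$ is the slack of type $i$ at $P$, then for a random user*

$$\mathbf E[\mathbf v_i^\top\boldsymbol\Psi]\ \ge\ U_i^*-\xi_i/\alpha .$$

*Proof.* Since $\theta\ell\le\gamma$, we have $\mathbf w_t^\top\mathbf Y\le C\gamma$. This gives the first claim.

Coordinatewise, $\mathbf 0\le\mathbf g_d\le\phi(\{d\})$ and, by (3), $\mathbf 0\le M\mathbf l\le\phi(P)$. Hence $\|\boldsymbol\Psi\|\le R(s+M/p+1)/a$. The second claim follows from $1\le s\le a$ and $M/(pa)=C/\eta$.

For the last claim, submodularity and (3) show that for every $D$,

$$\mathbf E[U_i(\bar y)\mid D]-U_i(P)\ \le\ \sum_{d\in D}\mathbf v_i^\top\mathbf g_d-|D|\,\mathbf v_i^\top\mathbf l\ \le\ \mathbf v_i^\top\mathbf Y-C\theta\,\mathbf v_i^\top\mathbf l .$$

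Also, $\mathbf v_i^\top\mathbf Y\ge0$ whoever clicks. Keeping only the contribution of type $i$ and applying (1) gives

$$\mathbf E[\mathbf v_i^\top\mathbf Y]\ \ge\ p\big(\alpha U_i^*-(\alpha-\delta)U_i(P)-\xi_i+C\theta\,\mathbf v_i^\top\mathbf l\big).$$

Substitute this into the definition of $\boldsymbol\Psi$. ∎

The second lemma is the main step. It shows that some set on the ladder has low cost relative to the value of the largest set.

**Lemma 6.** *The probe chosen in Step 4 satisfies $\mu\operatorname{cost}(P)\le\Lambda f(S_M)$.*

*Proof.* Since $\mu>0$, we have $\Gamma<1/2$. Let $\tau=\bar f(S_M)/M^2$ and $W_k=\bar f(S_k)+k\tau$. Write $\gamma^{(k)}$ and $\ell^{(k)}$ for the values of $\gamma$ and $\ell$ at $S_k$.

*Additions.* Let $k<M$, and place $d\notin S_k$ in an empty slot. This slot escapes $E_C$ with probability $1-\Gamma$. Conditioning on that event makes the evicted part of $S_k$ stochastically larger. By submodularity,

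$$\bar f(S_k+d)-\bar f(S_k)\ \ge\ (1-\Gamma)\,\mathbf Ef(d\mid S_k\setminus E_C).$$

Since Step 3 has terminated,

$$(1-\Gamma)\gamma^{(k)}\ \le\ W_{k+1}-W_k.\tag{5}$$

In particular, $W_k$ is nondecreasing. Together with (3), this gives

$$(1-\Gamma)f(S_k)\ \le\ W_k\ \le\ W_M\ \le\ (1+\Gamma)f(S_M).\tag{6}$$

*Deletions.* Suppose that $f$ is $\kappa$-regular. By Lemma 2 applied to $S_k$,

$$\sum_{r\in S_k}\big(\bar f(S_k)-\bar f(S_k-r)\big)=(M-C)\,\ell_C\ \le\ (1-\Gamma)M\ell^{(k)}+\frac{\Gamma\kappa f(S_k)}{1-\Gamma}.$$

By termination, each summand is at least $W_k-W_{k-1}-2\tau$. Using (6) and $M\tau\le\Gamma W_M$, we get

$$(1-\Gamma)M\ell^{(k)}\ \ge\ k(W_k-W_{k-1})-\mathrm{err},\qquad \mathrm{err}:=(2+4\kappa)\Gamma W_M.\tag{7}$$

For $k=0$, the first term on the right is read as zero.

*The concave envelope.* Let $\widehat W$ be the least concave function on $[0,M]$ lying above the points $(k,W_k)$. Consider a maximal linear piece of $\widehat W$, with left endpoint $k<M$ and slope $\sigma\ge0$. Then $\widehat W(k)=W_k$ and $W_{k+1}-W_k\le\sigma$. If $k\ge1$, also $W_k-W_{k-1}\ge\sigma$.

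The cost is nondecreasing in $\gamma$, and $\operatorname{cost}(P)\le\operatorname{cost}(S_k)$. Hence (5) and (6) give

$$(1-\Gamma)\operatorname{cost}(P)\ \le\ sW_k+\frac{M\sigma}{p}-M\min\{(1-\Gamma)\ell^{(k)},\sigma\}.$$

It follows that

$$\lambda\ \le\ sW_k+(M/p-k)\sigma,\tag{8}$$

where $\lambda$ is the same for all pieces:

- In the regular case, (7) gives (8) with $\lambda=(1-\Gamma)\operatorname{cost}(P)-\mathrm{err}$.
- In the general case, drop the minimum and use $(1-p)M/p\le M/p-k$. This gives (8) with $\lambda=(1-p)(1-\Gamma)\operatorname{cost}(P)$.

Along the piece, the function $u\mapsto s\widehat W(u)+(M/p-u)\sigma$ has derivative $(s-1)\sigma\ge0$. Therefore

$$s\widehat W(u)+(M/p-u)\,\widehat W'(u)\ \ge\ \lambda$$

on all of $[0,M]$, apart from the breakpoints. This says that $(\widehat W(u)-\lambda/s)(1-pu/M)^{-s}$ is nondecreasing. Comparing $u=0$ with $u=M$, where $\widehat W$ equals $0$ and $W_M$, yields $\lambda\le\Lambda W_M$.

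*Conclusion.* In the regular case, (6) and $\Lambda\ge1$ give

$$(1-\Gamma)\operatorname{cost}(P)\ \le\ \Lambda\big(1+(2+4\kappa)\Gamma\big)(1+\Gamma)f(S_M).$$

In the general case, $(1-p)(1-\Gamma)\operatorname{cost}(P)\le\Lambda(1+\Gamma)f(S_M)$. Both claims follow from $(1-\Gamma)/(1+\Gamma)\ge1-2\Gamma$ and $1/(1+x)\ge1-x$. ∎

*Proof of Theorem 5.* By Lemmas 5 and 6, and since $\rho_*=a/\Lambda$, we have $\mathbf w_t^\top\mathbf Z_t\le0$ in every round. In a probe round, $\|\mathbf Z_t\|\le(3+C/\eta)R\le4CR/\eta$. Lemma 4 and Jensen's inequality give

$$\mathbf E\sum_t\mathbf w_*^\top\mathbf Z_t\ \le\ \frac{4CR\|\mathbf w_*\|}{\eta}\sqrt{\varepsilon T}.$$

Let $\xi_t^P$ be the slack at the probe of round $t$, averaged over types. Conditional on the past and the context, Lemma 5 gives

$$\mathbf E[\mathbf w_*^\top\mathbf Z_t]\ \ge\ \varepsilon\Big(\mu\rho_*\max_yU(y)-\xi_t^P/\alpha-U(S_M)\Big).$$

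The expected time average of $\xi_t^P$ is at most $\mathrm{Slack}_T/\varepsilon$. Also, $\mathrm{Util}_T$ is at least $1-\varepsilon$ times the expected time average of $U(S_M)$. Combining these facts with the two displays proves the theorem. ∎

## 6 Consequences

Throughout this section, $N$, $C$, $a$ and $s$ are fixed, the types are equally likely, and $M\to\infty$.

### 6.1 What Is the Best Possible Ratio?

Call $\rho\le1$ *attainable* if, for every $\kappa$ and all large $M$, some learner satisfies

$$\mathrm{Util}_T\ \ge\ \rho\,\mathrm{Opt}_T-\operatorname{poly}(M)\,\mathrm{Slack}_T-o_T(1)$$

on all instances with $\kappa$-regular features. The last term may depend on $M$, $R$ and $\|\mathbf w_*\|$. Theorems 2, 4 and 5 give the following.

**Corollary 1.** *The supremum of the attainable ratios is $\rho_*$. For full-slate learners, it is $\rho_{\rm full}$.*

In particular, for $\delta=0$ and $\alpha\ge C/M$, the optimal ratio is $1-(1-p)^{\alpha M/C}$. With the parameters of Fig. 1, it is $3/4$, whereas full-slate learners can guarantee only $2/3$.

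### 6.2 Is the Condition on $\delta$ Necessary?

Since $\rho_{\rm full}=1$ exactly when $\delta\ge\delta_0$, the condition of [1] is sharp for full-slate learners. For general learners, let $\delta_*$ be the least $\delta$ with $\rho_*=1$.

**Corollary 2.** *If $\eta\le\Gamma$, then $\delta_*=\delta_0$. If $\eta>\Gamma$, then $\delta_*=\alpha q$, where $q$ is the unique root in $(0,1)$ of $q=(1-p)^{a(1-q)}$. In this case,*

$$\delta_*<\delta_0\qquad\text{and}\qquad\delta_*\le\alpha\,e^{\,1-\eta/\Gamma}.$$

*Proof.* Extend $\Lambda$ to $s\le1$ by $\Lambda(s)=s+(1-p)/p$. Then $\Lambda$ is continuous and increasing, $\Lambda(1)=1/p$, and $\rho_*=1$ exactly when $\Lambda(s)\le a$. So $\delta_*=\Gamma(a-s_*)$, where $\Lambda(s_*)=a$.

If $pa\le1$, then $s_*\le1$, which gives $\delta_*=\delta_0$.

Otherwise $s_*>1$, and $q=1-s_*/a$ satisfies $q=(1-p)^{s_*}=(1-p)^{a(1-q)}$. By strict convexity, the only other root is 1. Moreover,

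$$\frac{\delta_*}{\Gamma}=\Lambda(s_*)-s_*=\frac{s_*}{(1-p)^{-s_*}-1}<\frac{1-p}{p},$$

since $s/((1-p)^{-s}-1)$ is strictly decreasing. Thus $s_*>a-1/p$, and $q\le e^{-ps_*}\le e^{1-pa}$. ∎

The same monotonicity shows that $\rho_*>\rho_{\rm full}$ whenever $s>1$ and $\delta<\delta_0$. Table 1 illustrates the size of these gaps.

**Table 1.** Optimal ratios and thresholds for $N=10$ types, where $\delta_0=9\Gamma$

| $\alpha/\Gamma$ | $\rho_{\rm full}$ at $\delta=0$ | $\rho_*$ at $\delta=0$ | $\delta_*/\Gamma$ |
|---|---|---|---|
| 1 | 0.100 | 0.100 | 9 |
| 10 | 0.526 | 0.651 | 9 |
| 30 | 0.769 | 0.958 | 1.49 |

## 7 Conclusions

For large result sets, regular utilities and uniformly random eviction, we determined the fraction of the social optimum that egoistic swap feedback can guarantee. The multiplicative condition of Raman and Joachims is a true limit for every learner that fills the slate. It can be weakened precisely when $p\alpha>C/M$, and doing so requires presenting fewer results from time to time.

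Three questions remain open. We do not know whether the factor $1-p$ in Theorem 5 is needed without regularity. We also do not know the optimal ratio when clicks inside the slate protect documents from eviction, or when the objects are rankings with adjacent swaps.
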